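\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Lib}{\mathcal{L}_{\mathrm{Lib}}}
\newcommand{\Sag}{\mathcal{L}_{\mathrm{Sag}}}
\newcommand{\libra}{\textsf{Libra}-loss}
\newcommand{\sagloss}{\textsf{Sag}-loss}
\newcommand{\prps}{\mathrm{PRP_s}}
\newcommand{\biprps}{\mathrm{bi}\text{-}\mathrm{PRP_s}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
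\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\params}{\boldsymbol{\theta}}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\smallsection}[1]{\medskip\noindent\textbf{#1.}}

\title{Characterizing Unbiased Losses in Partial Label Learning\\ by Averaging Logits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study losses for softmax classifiers whose training samples allow several
outputs. Zombori, Rissaki, Szab\'o, Gatterbauer and Benedikt proved that a
symmetric loss that sees only the allowed probabilities, and whose gradient
steps keep their ratios fixed, must be a function of their \libra{} and the
number of allowed outputs. Their proof goes through the differential topology of
level sets. We give a short proof of the full theorem from one observation: such
a loss does not change when the allowed logits are replaced by their mean. The
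only calculus needed is the chain rule and the fact that a function on the real
line with zero derivative is constant. The proof yields a formula for the outer
function, and it also establishes the companion theorem on the \sagloss.
\end{abstract}

\noindent\textbf{Keywords:} partial label learning, probability ratio
preservation, \libra

\section{Introduction}

\emph{Partial Label Learning} (PLL) is classification from samples that name a
set $\y$ of allowed outputs without saying which one is right \citep{cour}.
Given predicted probabilities $\p$, the obvious loss is the negative log
likelihood $-\log\sum_{i\in\y}p_i$. \citet{zombori} showed that for softmax
regression on a single sample, gradient descent on this loss sends all the mass
to the allowed outputs that happened to lead at initialization.

They proposed instead that a gradient step should leave the ratios between
allowed probabilities alone, and called this the \emph{Probability Ratio
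Preserving} (PRP) property. They found a loss with this property, the \libra.
Their main theorem says that, among symmetric losses of the allowed
probabilities, every other solution is obtained from it by composition. This
paper gives a simpler proof of that theorem. The idea is visible with three
outputs.

\begin{example}[Averaging two logits]\label{ex:running}
Let $\y=\{1,2\}$ and $\p=(1,4,3)/8$, the softmax of the logits
$\z=(0,\log4,\log3)$. A gradient step preserves $p_1/p_2=e^{z_1-z_2}$ only if
the loss has the same derivative in $z_1$ as in $z_2$. If this holds everywhere,
then raising $z_1$ while lowering $z_2$ at the same speed does not affect the
loss. We may continue until the two meet, at $(\log2,\log2,\log3)$. So the loss
has the same value at $\p$ as at $(2,2,3)/7$.
\end{example}

In general, the same move takes every prediction to a single curve of
``balanced'' predictions, and the \libra{} records where on that curve it lands.

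\smallsection{Contributions}
\begin{itemize}
\item We prove the characterization of the \libra{} (Theorem~\ref{thm:libra})
  under its original hypotheses, with an explicit outer function. No result of
  \citet{zombori} is assumed.
\item We obtain their characterization of the \sagloss{} (Theorem~\ref{thm:sag})
  by averaging twice.
\item We note a consequence of the two formulas: once two outputs are
  disallowed, a symmetric loss of the allowed probabilities can preserve ratios
  within both groups only by being constant (Corollary~\ref{cor:both}).
\end{itemize}

\smallsection{Organization}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelims}
fixes the setting. Section~\ref{sec:main} states the results and explains the
argument, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:libra} contains
the whole proof of the main theorem, and Appendix~\ref{app:sag} treats the
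\sagloss.

\section{Related work}\label{sec:related}

\smallsection{Ratio preserving losses}
The two losses, the properties that they satisfy and the two characterization
theorems are due to \citet{zombori}. The \libra{} has since been applied to
theorem proving \citep{atp} and to neurosymbolic inference \citep{distformer}.
The only earlier proof of the characterization that we know is the original one.
Our comparison and section references are based on its arXiv text of July 2023;
we have not examined the appendix of the journal version.

\smallsection{The original proof}
The argument in Appendix~B of \citet{zombori} takes the allowed probabilities as
coordinates and has four stages. First, a determinant calculation shows that a
block of the softmax Jacobian is invertible, so that the gradient of the unknown
loss is parallel to that of the \libra. Second, the level sets of the \libra{}
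are shown to be manifolds by the regular value theorem, and to be path-connected
by means of a radial projection. Third, a line integral shows that the unknown
loss is constant on each level set. Fourth, difference quotients show that the
resulting outer function is continuously differentiable.

We keep two of their ideas: that ratio preservation means equality of logit
derivatives, which we rederive in \eqref{eq:ratio}, and that one should follow a
path along which the loss is constant. The saving comes from staying in logit
space, where the path is a straight segment with a known endpoint. The
determinant and all of the second and fourth stages are then unnecessary.

\smallsection{Log-ratio coordinates}
Our tools are classical. The quantities $\log(p_i/r)$ in our proof are the
additive log-ratio coordinates of \citet{aitchison}, with the total disallowed
mass $r$ as the reference part. Summarizing a group of parts by its geometric
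mean is standard in compositional data analysis, and the \sagloss{} is a
rescaled \emph{balance} in the sense of \citet{egozcue}. Following a straight
line along which a derivative vanishes is the textbook solution of the transport
equation \citep[Section~2.1]{evans}.

\section{Preliminaries and Problem Statement}\label{sec:prelims}

There are $m\ge2$ outputs, indexed by $[m]=\{1,\dots,m\}$. A \emph{label} is a
nonempty set $\y\subseteq[m]$ of allowed, or acceptable, outputs, and $k$ always
denotes $|\y|$. Logits $\z\in\R^m$ determine a prediction $\p=\softmax(\z)$ by
$p_i=e^{z_i}/\sum_je^{z_j}$. The possible predictions form the set $\Delta$ of
probability vectors with positive entries.

A \emph{loss} is a real function $\Loss(\p,\y)$ that is continuously
differentiable in $\p\in\Delta$. Its \emph{logit form}
\[
  F_{\y}(\z)=\Loss(\softmax(\z),\y)
\]
is then continuously differentiable on all of $\R^m$. This is the only
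regularity that we use.

\smallsection{Model and updates}
\emph{Softmax regression} maps an input $\x\in\R^d$ to $\softmax(\params\x)$,
where $\params\in\R^{m\times d}$. A \emph{gradient update} on the sample
$(\x,\y)$, with learning rate $\lambda>0$, replaces $\params$ by
$\params-\lambda\nabla_{\params}[F_{\y}(\params\x)]$.

\begin{definition}[$\prps$ property]
A loss has the \emph{$\prps$ property} if every gradient update of softmax
regression on a sample $(\x,\y)$ leaves the ratios $p_i/p_j$, $i,j\in\y$, of the
prediction at $\x$ unchanged.
\end{definition}

\begin{definition}[Symmetric and acceptable-dependent losses]
A loss is \emph{symmetric} if its value is unchanged when one permutation of the
outputs is applied to both $\p$ and $\y$. It is \emph{acceptable-dependent} if it
is symmetric and $\Loss(\p,\y)=\Loss(\q,\y)$ whenever $p_i=q_i$ for all $i\in\y$.
\end{definition}

The problem is to describe all acceptable-dependent losses with the $\prps$
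property.

\section{Characterizing ratio preserving losses}\label{sec:main}

We first state the averaging principle of Example~\ref{ex:running} in general.
We then apply it to the allowed outputs, and finally to both groups of outputs.

\subsection{Invariance under Averaging}

\begin{restatable}[Averaging]{lemma}{lemavg}\label{lem:avg}
Fix a loss, a label $\y$ and a nonempty set $S\subseteq[m]$. Suppose that
gradient updates on samples with label $\y$ preserve $p_i/p_j$ for all
$i,j\in S$. Then, for every $\z\in\R^m$, the value $F_{\y}(\z)$ is unchanged when
the logits indexed by $S$ are all replaced by their mean.
\end{restatable}

\subsection{Losses that Preserve the Allowed Ratios}

\begin{definition}[\libra]
The \emph{\libra} is
\[
  \Lib(\p,\y)=\log\Big(1-\sum_{i\in\y}p_i\Big)-\frac1k\sum_{i\in\y}\log p_i .
\]
\end{definition}

For $1\le k<m$ and $t\in\R$, define the \emph{balanced prediction}
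\begin{equation}\label{eq:q}
  \q_k(t)=\softmax(\underbrace{-t,\dots,-t}_{k},\underbrace{c,\dots,c}_{m-k}),
  \qquad c=-\log(m-k).
\end{equation}
It gives each of the first $k$ outputs probability $1/(k+e^t)$ and spreads the
remaining mass evenly. The first two sentences below are the main theorem of
\citet[Section~4.3]{zombori}; the formula is a by-product of our proof.

\begin{restatable}{theorem}{thmlibra}\label{thm:libra}
Suppose that the loss $\Loss$ is acceptable-dependent and has the $\prps$
property. Then some $h:\R\times[m]\to\R$, continuously differentiable in its
first argument, satisfies
\[
  \Loss(\p,\y)=h\big(\Lib(\p,\y),k\big)
\]
wherever $\Lib(\p,\y)$ is finite. For $k<m$ one can take
$h(t,k)=\Loss(\q_k(t),[k])$.
\end{restatable}

\begin{proof}[Proof sketch]
The loss cannot see how the disallowed mass is divided, so we may divide it
evenly and normalize the disallowed logits to equal $c$. The allowed logits then
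have mean $-\Lib(\p,\y)$. Averaging them turns the prediction into
$\q_k(\Lib(\p,\y))$ without changing the loss. Appendix~\ref{app:libra} writes
this out, and Remark~\ref{rem:edge} there covers the degenerate cases.
\end{proof}

\begin{example}[Example~\ref{ex:running} continued]
For $\p=(1,4,3)/8$ and $\y=\{1,2\}$ we have $\Lib(\p,\y)=\log\frac32$, and indeed
$\q_2(\log\frac32)=(2,2,3)/7$. The total allowed probability is $5/8$ before
averaging and $4/7$ after it. Hence the negative log likelihood cannot have the
$\prps$ property.
\end{example}

\subsection{Preserving the Disallowed Ratios as Well}

\begin{definition}[$\biprps$ property and \sagloss]
A loss has the \emph{$\biprps$ property} if it has the $\prps$ property and the
same updates also preserve $p_i/p_j$ for all $i,j\notin\y$. For $k<m$, the
\emph{\sagloss} is
\[
  \Sag(\p,\y)=\frac1{m-k}\sum_{j\notin\y}\log p_j-\frac1k\sum_{i\in\y}\log p_i .
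\]
\end{definition}

The second characterization of \citet[Section~4.7]{zombori} holds with the same
formula for the outer function, up to a shift of its argument.

\begin{restatable}{theorem}{thmsag}\label{thm:sag}
Suppose that the loss $\Loss$ is symmetric and has the $\biprps$ property. Then
for all $\p\in\Delta$ and all labels with $k<m$,
\[
  \Loss(\p,\y)=h\big(\Sag(\p,\y)+\log(m-k),\,k\big),
\]
where $h(t,k)=\Loss(\q_k(t),[k])$ is continuously differentiable in $t$.
\end{restatable}

\subsection{Comparing the Two Characterizations}

When exactly one output is disallowed, $\Lib$ and $\Sag$ coincide. When more are
disallowed, the two families of losses meet only in the constants.

\begin{restatable}{corollary}{corboth}\label{cor:both}
If $\Loss$ is acceptable-dependent and has the $\biprps$ property, then
$\Loss(\cdot,\y)$ is constant on $\Delta$ for every label with $k\le m-2$.
\end{restatable}

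Theorem~\ref{thm:sag} and Corollary~\ref{cor:both} are proved in
Appendix~\ref{app:sag}.

\section{Conclusion}\label{sec:conc}

A loss that preserves probability ratios within a group of outputs depends on
the logits of that group only through their mean. Both characterization theorems
follow directly from this fact. We end with two comments on scope.

\paragraph{Regularity}
The outer function is the restriction of the logit form to a line. It therefore
inherits any further smoothness of the loss, and it is convex if the loss is
convex in the logits.

\paragraph{Other architectures}
Like the original theorems, ours concern softmax regression, where an update
moves the logits along their own gradient. With hidden layers the step also
depends on the Jacobian of the network, and we make no claim about that case.

\appendix

\section{Proofs for the \libra}\label{app:libra}

We begin with the averaging lemma.

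\lemavg*

\begin{proof}
Write $F=F_{\y}$ and fix an input $\x\ne0$. Every $\z\in\R^m$ equals $\params\x$
for some $\params$. By the chain rule the gradient in $\params$ is
$\nabla F(\z)\,\x^{\top}$, so an update moves the logits to
$\z-\lambda\|\x\|^2\nabla F(\z)$. Since $p_i/p_j=e^{z_i-z_j}$, the updated
prediction $\p'$ satisfies
\begin{equation}\label{eq:ratio}
  \frac{p_i'}{p_j'}=\frac{p_i}{p_j}\,
  \exp\Big(-\lambda\|\x\|^2\big(\partial_iF(\z)-\partial_jF(\z)\big)\Big).
\end{equation}
Hence $\partial_iF=\partial_jF$ on all of $\R^m$ for $i,j\in S$.

Averaging adds to $\z$ a vector $\bv$ that is supported on $S$ and whose entries
sum to zero. Thus $\nabla F\cdot\bv=0$ everywhere. So $s\mapsto F(\z+s\bv)$ has
zero derivative on $\R$, and $F(\z+\bv)=F(\z)$.
\end{proof}

\thmlibra*

\begin{proof}
Put $t=\Lib(\p,\y)$ and $r=1-\sum_{i\in\y}p_i$. As $t$ is finite, $r>0$ and
$k<m$. Both $\Loss$ and $\Lib$ are symmetric, so we may assume that $\y=[k]$.

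\textbf{1.} With $c=-\log(m-k)$, consider the logits
\[
  \z=\Big(\log\frac{p_1}{r},\dots,\log\frac{p_k}{r},\,c,\dots,c\Big).
\]
Their exponentials sum to $(1-r)/r+1=1/r$, so $\softmax(\z)_i=p_i$ for $i\le k$.
By acceptable-dependence, $\Loss(\p,\y)=F_{[k]}(\z)$.

\textbf{2.} The first $k$ entries of $\z$ have mean $-t$, by the definition of
$\Lib$. Lemma~\ref{lem:avg} with $S=[k]$ gives
\[
  \Loss(\p,\y)=F_{[k]}(-t,\dots,-t,c,\dots,c)=\Loss(\q_k(t),[k])=h(t,k).
\]
The function $h(\cdot,k)$ is $F_{[k]}$ composed with an affine map, so it is
continuously differentiable on $\R$. For $h(\cdot,m)$ take any constant.
\end{proof}

This completes the proof of the main theorem. The next two remarks are not
needed for it.

\begin{remark}[Degenerate cases]\label{rem:edge}
The proof uses only $r>0$ and $p_i>0$ for $i\in\y$. So if $\Loss$ is defined and
acceptable-dependent also at boundary points of the simplex, it applies verbatim
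to all of those where $\Lib$ is finite. If $k=m$, the \libra{} is identically
$-\infty$ on $\Delta$. In that case Lemma~\ref{lem:avg} with $S=[m]$ shows that
$\Loss(\cdot,[m])$ equals its value at the uniform distribution. Choosing that
value for the constant $h(\cdot,m)$ extends the identity to this case too.
\end{remark}

\begin{remark}[Uniqueness and converse]
For $k<m$ we have $\Lib(\q_k(t),[k])=t$, so $h(\cdot,k)$ is unique. Moreover,
\begin{equation}\label{eq:liblogit}
  \Lib(\softmax(\z),\y)=\log\sum_{j\notin\y}e^{z_j}-\frac1k\sum_{i\in\y}z_i
\end{equation}
has derivative $-1/k$ in each allowed logit. By the chain rule and
\eqref{eq:ratio}, the loss $h(\Lib,k)$ preserves the allowed ratios for every
continuously differentiable $h(\cdot,k)$. This recovers the converse proved by
\citet{zombori}.
\end{remark}

\section{Proofs for the \sagloss}\label{app:sag}

\thmsag*

\begin{proof}
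By symmetry assume that $\y=[k]$. Start from the logits $z_i=\log p_i$ and apply
Lemma~\ref{lem:avg} first to $[k]$ and then to its complement. This gives
$\Loss(\p,\y)=F_{[k]}(a,\dots,a,b,\dots,b)$, where the two means satisfy
$b-a=\Sag(\p,\y)$. Adding $c-b$ to every logit does not change the softmax, and
produces the logits in \eqref{eq:q} with $t=b-a-c=\Sag(\p,\y)+\log(m-k)$. As
before, $h(\cdot,k)$ is $F_{[k]}$ composed with an affine map.
\end{proof}

\corboth*

\begin{proof}
Assume that $\y=[k]$ and put $n=m-k\ge2$. Theorems~\ref{thm:libra}
and~\ref{thm:sag} both apply, with the same $h(\cdot,k)$. For $t,s\in\R$, let
every allowed logit be $\log n-t$ and let the disallowed logits be
$s,-s,0,\dots,0$. At the resulting prediction $\Sag+\log n=t$, while $\Lib$ is
given by \eqref{eq:liblogit}. Therefore
\[
  h(t,k)=h\Big(t+\log\frac{n-2+2\cosh s}{n},\,k\Big).
\]
As $s$ varies, the logarithm takes every value in $[0,\infty)$. So $h(\cdot,k)$
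is constant, and hence so is $\Loss(\cdot,\y)$.
\end{proof}

\end{document}
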